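# A Short Proof of the Tracking Guarantee for Approximate Incremental SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a learner answers each new example with a fixed number of random dual coordinate ascent steps. Usunier, Bordes and Bottou [2010] bound the average amount by which its classifiers miss the successive SVM optima. We derive their bound, with its exact constants and for any causal teacher, from one completion of the square. The proof involves no case distinction, no trial step and no parameter to tune. It also closes a gap in the original argument, which controls the points where steps begin although the algorithm averages the points where they end. Finally, we show that this difference is a real one for their Process/Reprocess variant.

## 1 Introduction

An incremental SVM faces an objective that changes with every example. The main result of Usunier et al. [2010, Theorem 2] is that a constant number of random coordinate steps per example keeps the normalized primal suboptimality small on average, whatever the teacher does. Their analysis bounds the duality gap by the gain of the next step, then adds up the gains in the manner of Shalev-Shwartz and Singer [2007].

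The work lies in the first part. The original proof starts from the clipped update formula and estimates the gain separately in two cases. The shortest alternative we know comes from the analyses of stochastic dual coordinate ascent [Shalev-Shwartz and Zhang, 2013] and block-coordinate Frank-Wolfe [Lacoste-Julien et al., 2013]. It compares the true step with a family of trial steps and then selects a good member of the family. The recent exposition of Fareed and Lodhi [2026], for smooth losses, proceeds in the same way.

In this paper we look at the end of the true step instead. There the gain splits exactly into two nonnegative parts, and these give the two terms of the bound. The ingredients are familiar. The decomposition of the gap over the examples appears in all four analyses. Fareed and Lodhi also record that an exact step cancels its own term of the gap, and that its squared length is controlled by its gain. Reading a dual step as a proximal step is classical [Crammer et al., 2006, Tibshirani, 2017], and passing from the new point to the old one by Lipschitz continuity is a standard device for incremental proximal methods [Bertsekas, 2011]. Our contribution is to obtain the tracking theorem from these facts directly, and to do so for the average that the algorithm really outputs.

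After fixing notation, we prove a duality lemma (Section 3) and deduce the main theorem exactly as it was published (Section 4.1). That proof needs nothing from the remaining sections, which compare it with earlier ones and treat the Process/Reprocess variant. The published bound for this variant holds when the starting points of the steps are averaged. When the endpoints are averaged it can fail (Section 5), but it holds with its square root term doubled, and the published iteration count remains valid.

## 2 Setup

Let $C>0$, and let the examples $(\mathbf x_i,y_i)$ satisfy $\|\mathbf x_i\|\le1$ and $y_i=\pm1$. Write $g_i(\mathbf v)=1-y_i\langle\mathbf v,\mathbf x_i\rangle$ and $\mathbf w(\boldsymbol\alpha)=\sum_i\alpha_iy_i\mathbf x_i$. The primal and dual objectives at time $t$ are

$$
P_t(\mathbf v)=\tfrac12\|\mathbf v\|^2+C\sum_{i=1}^t[g_i(\mathbf v)]_+,
\qquad
D(\boldsymbol\alpha)=\sum_i\alpha_i-\tfrac12\|\mathbf w(\boldsymbol\alpha)\|^2,
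\quad \boldsymbol\alpha\in[0,C]^t .
$$

Appending zeros to $\boldsymbol\alpha$ changes neither $\mathbf w$ nor $D$, so $D$ needs no time index. Set $P_t^*=\min P_t$ and $D_t^*=\max_{[0,C]^t}D$. Note that $\partial D/\partial\alpha_i=g_i(\mathbf w(\boldsymbol\alpha))$.

A *step on $i$* maximizes $D$ over $\alpha_i\in[0,C]$ with the other coordinates fixed. Its *gain* $\Delta_i\ge0$ is the resulting increase of $D$.

The teacher may choose each example as a function of everything that happened earlier. Expectations cover both the examples and the random draws of the learner. We measure a sequence of classifiers by its tracking error

$$
\mathcal E(\mathbf v^1,\dots,\mathbf v^T)=\mathbb E\left[\frac1T\sum_{t=1}^T\frac{P_t(\mathbf v^t)-P_t^*}{Ct}\right],
$$

and we state bounds with the increasing concave function $\mu(x)=\sqrt{2x}+x/C$.

## 3 Duality Lemma

For $a\in[0,C]$, define the *residual*

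$$
h_i(\mathbf v,a)=C[g_i(\mathbf v)]_+-a\,g_i(\mathbf v)=\max_{b\in[0,C]}\,(b-a)\,g_i(\mathbf v).
$$

The second form shows that $h_i$ is nonnegative and $C$-Lipschitz in $\mathbf v$. Since $\langle\mathbf v,\mathbf w(\boldsymbol\alpha)\rangle=\sum_i\alpha_i(1-g_i(\mathbf v))$, completing the square gives, for every $\mathbf v$ and every $\boldsymbol\alpha\in[0,C]^t$,

$$
P_t(\mathbf v)=D(\boldsymbol\alpha)+\tfrac12\|\mathbf v-\mathbf w(\boldsymbol\alpha)\|^2+\sum_{i=1}^t h_i(\mathbf v,\alpha_i).
\tag{1}
$$

In particular $P_t^*\ge D(\boldsymbol\alpha)$, which is weak duality.

**Lemma 1** *Let $\boldsymbol\alpha\in[0,C]^t$, let $\mathbf w=\mathbf w(\boldsymbol\alpha)$, and let $\Delta_1,\dots,\Delta_t$ be the gains of the steps from $\boldsymbol\alpha$. Then*

$$
P_t(\mathbf w)-D(\boldsymbol\alpha)\le\sum_{i=1}^t\left(\Delta_i+C\sqrt{2\Delta_i}\right).
$$

**Proof:** Let the step on $i$ lead to $\boldsymbol\alpha'$ and $\mathbf w'=\mathbf w(\boldsymbol\alpha')$. Its optimality condition, $(b-\alpha_i')g_i(\mathbf w')\le0$ for all $b\in[0,C]$, says that $h_i(\mathbf w',\alpha_i')=0$. Write (1) at $\mathbf v=\mathbf w'$ for $\boldsymbol\alpha$ and for $\boldsymbol\alpha'$, and subtract:

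$$
\Delta_i=h_i(\mathbf w',\alpha_i)+\tfrac12\|\mathbf w'-\mathbf w\|^2 .
\tag{2}
$$

Both terms are nonnegative, so neither exceeds $\Delta_i$. Therefore

$$
h_i(\mathbf w,\alpha_i)\le h_i(\mathbf w',\alpha_i)+C\|\mathbf w'-\mathbf w\|\le\Delta_i+C\sqrt{2\Delta_i}.
\tag{3}
$$

Sum over $i$ and use (1) at $\mathbf v=\mathbf w$. $\square$

## 4 Algorithms and Analysis

### 4.1 Tracking Inequality for the Simple Algorithm

**Algorithm 1** [Usunier et al., 2010]. Start from $\boldsymbol\alpha=0$. At each time $t=1,2,\dots$:

1. Receive $(\mathbf x_t,y_t)$ and set $\alpha_t=0$.
2. Repeat $K\ge1$ times: draw $i$ uniformly from $\{1,\dots,t\}$, independently of the past, and take a step on $i$.
3. Output $\bar{\mathbf w}^t$, the mean of $\mathbf w(\boldsymbol\alpha)$ over the $K$ points where these steps end.

**Theorem 2** *For every teacher and every $T\ge1$, Algorithm 1 takes $KT$ steps on the first $T$ examples, and*

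$$
\mathcal E(\bar{\mathbf w}^1,\dots,\bar{\mathbf w}^T)\le\mu\left(\frac{\mathbb E\,D_T^*}{KT}\right).
$$

**Proof:** The step count is clear. Let $\boldsymbol\alpha$ be the endpoint of a step taken at time $t$, let $\Delta_1,\dots,\Delta_t$ be the gains available from $\boldsymbol\alpha$, and put $m=\frac1{t+1}\sum_{i\le t}\Delta_i$.

The coordinate just optimized has zero gain, so the Cauchy-Schwarz inequality gives $\sum_i\sqrt{2\Delta_i}\le\sqrt{2(t-1)(t+1)m}\le t\sqrt{2m}$. Weak duality gives $P_t^*\ge D(\boldsymbol\alpha)+\max_i\Delta_i\ge D(\boldsymbol\alpha)+m$. Hence, by Lemma 1,

$$
P_t(\mathbf w(\boldsymbol\alpha))-P_t^*\le(t+1)m+Ct\sqrt{2m}-m=Ct\,\mu(m).
\tag{4}
$$

The next step starts from $\boldsymbol\alpha$. (After the last endpoint, imagine one more step at time $T$.) Whether it is taken at time $t$ or $t+1$, it draws each $i\le t$ with probability at least $1/(t+1)$, so its expected gain given the past is at least $m$. All the gains together are at most $D_T^*$, because $D$ starts at zero. The mean of $\mathbb E\,m$ over the $KT$ endpoints is therefore at most $\mathbb E\,D_T^*/(KT)$.

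Divide (4) by $Ct$, average over the endpoints and take expectations. The convexity of $P_t$ and the concavity of $\mu$ give the result. $\square$

### 4.2 Tracking Inequalities for the Process/Reprocess Algorithm

**Algorithm 2** of Usunier et al. is Algorithm 1 with an extra step on the new coordinate $t$, inserted after item 1. This step is called PROCESS, and the $K$ random steps are called REPROCESS. Let $\delta_T$ be the total gain of the first $T$ PROCESS steps. Besides the output $\bar{\mathbf w}^t$, consider the mean $\tilde{\mathbf w}^t$ of $\mathbf w(\boldsymbol\alpha)$ over the $K$ points where the REPROCESS steps of time $t$ *begin*. This is the average to which the argument of Usunier et al. [2010, Section 4.1] applies.

**Theorem 3** *Let $\gamma=\mathbb E[D_T^*-\delta_T]/(KT)$. For every teacher and every $T\ge1$, Algorithm 2 takes $(K+1)T$ steps on the first $T$ examples, and*

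$$
\mathcal E(\tilde{\mathbf w}^1,\dots,\tilde{\mathbf w}^T)\le\mu(\gamma),
\qquad
\mathcal E(\bar{\mathbf w}^1,\dots,\bar{\mathbf w}^T)\le\mu(\gamma)+\sqrt{2\gamma}.
$$

**Proof:** Consider a REPROCESS step at time $t$, on the random index $i$, from $(\boldsymbol\alpha,\mathbf w)$ to $(\boldsymbol\alpha',\mathbf w')$. Put $p=h_i(\mathbf w',\alpha_i)$ and $\ell=\|\mathbf w'-\mathbf w\|$, so that its gain is $\Delta=p+\ell^2/2$. Since $i$ is uniform, (1) and the first inequality of (3) give

$$
\mathbb E[P_t(\mathbf w)-D(\boldsymbol\alpha)]\le Ct\;\mathbb E[p/C+\ell].
\tag{5}
$$

The step cancels the $i$th residual and raises each of the others by at most $C\ell$. Thus

$$
\mathbb E[P_t(\mathbf w')-D(\boldsymbol\alpha')]\le Ct\;\mathbb E[p/C+2\ell].
\tag{6}
$$

Now $p\le\Delta$ and $\ell\le\sqrt{2\Delta}$, and the $KT$ REPROCESS gains sum to at most $D_T^*-\delta_T$. Apply weak duality and average as before. $\square$

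With $\delta_T=0$, the same proof applies to Algorithm 1.

### 4.3 Comparisons

The extra term in Theorem 3 does not affect the iteration count of Usunier et al. [2010, Corollary 4].

**Corollary 4** *If $0<\epsilon\le4C$ and $K=\lceil8C/\epsilon^2\rceil$, both algorithms satisfy $\mathcal E(\bar{\mathbf w}^1,\dots,\bar{\mathbf w}^T)\le\epsilon$.*

**Proof:** In (6) we have $p/C+2\ell\le4p/\epsilon+2\ell^2/\epsilon+\epsilon/2=4\Delta/\epsilon+\epsilon/2$. Since $D_T^*\le P_T(0)=CT$, the mean gain of the $KT$ random steps is at most $C/K\le\epsilon^2/8$. Averaging gives the claim. $\square$

The earlier routes to Lemma 1 also use weak duality and the decomposition of the gap into residuals. Each then needs a separate estimate of the gain.

- Usunier et al. solve the one-dimensional problem and derive sign and size properties of its solution $a^*$. They then argue differently according to whether $|a^*|\ge|g_i|$.
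- The trial step route [Shalev-Shwartz and Zhang, 2013, Lacoste-Julien et al., 2013] moves $\alpha_i$ a fraction $s$ of the way to the end of $[0,C]$ favoured by $g_i$. Expanding $D$ along this move gives $\Delta_i\ge s\,h_i(\mathbf w,\alpha_i)-s^2C^2/2$. To reach $\mu$, one must then tune $s$ under the constraint $s\le1$.

Here that separate estimate is replaced by the equality (2), which is a second use of (1), and the two terms of $\mu$ are read off from it. The trial step route keeps one advantage, in that it also covers inexact steps. The tracking theorem does not involve such steps.

Both earlier routes, summed directly, bound the error of $\tilde{\mathbf w}^t$. For the actual output $\bar{\mathbf w}^t$, the last endpoint of time $t$ is followed by a draw among $t+1$ indices, which costs a factor $(t+1)/t$ inside $\mu$. The two observations before (4) remove this factor.

## 5 Why the Choice of Average Matters

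In Algorithm 2, the last endpoint of time $t$ is followed by a PROCESS step, whose gain is excluded from $\gamma$. Theorem 3 of Usunier et al. nevertheless asserts the bound $\mu(\gamma)$ for the outputs $\bar{\mathbf w}^t$. The following example shows that some amendment, such as those of Section 4.2, is necessary.

**Proposition 5** *For $K=1$, there exist $C$, $T$ and a causal teacher for which Algorithm 2 has $\mathcal E(\bar{\mathbf w}^1,\dots,\bar{\mathbf w}^T)>\mu(\gamma)$.*

**Proof:** All labels are $+1$. Call $1-\langle\mathbf v,\mathbf x\rangle$ the *slope* of a pattern $\mathbf x$ at $\mathbf v$. Until the last paragraph we drop the constraints $\alpha_i\le C$. A step on $i$ then moves $\mathbf w$ towards its projection on the hyperplane $\{g_i=0\}$, and reaches it if $g_i(\mathbf w)>0$. Its gain is at most half the squared distance to that hyperplane.

Fix $T$ and a small $\eta>0$. In $\mathbb R^{3T}$, choose a unit vector $\mathbf u$ and $2T$ linearly independent unit vectors $\mathbf z_{t,s}$, for $t\le T$ and $s=\pm1$, with $\|\mathbf z_{t,s}-s\mathbf u\|\le\eta$. We call $s$ the *sign* of $\mathbf z_{t,s}$. Let $Z$ consist of these vectors and of the control patterns, defined next, presented so far. The family $Z$ will remain linearly independent.

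*Control patterns.* With one example, the teacher can give all members of $Z$ any target slopes. Take $\mathbf v_0\in\operatorname{span}Z$ with these slopes, and obtain $\mathbf v$ by adding a vector of length $M$ orthogonal to $Z$. If $\mathbf w\in\operatorname{span}Z$ is the current iterate, present

$$
\mathbf x=\frac{\mathbf v-\mathbf w}{\langle\mathbf v,\mathbf v-\mathbf w\rangle}
=\frac{\mathbf v-\mathbf w}{M^2+\langle\mathbf v_0,\mathbf v_0-\mathbf w\rangle}.
$$

For large $M$ the denominator is positive, $\|\mathbf x\|\le1$ and $\mathbf x\notin\operatorname{span}Z$. Since $\langle\mathbf v,\mathbf x\rangle=1$ and $\mathbf v-\mathbf w$ is a positive multiple of $\mathbf x$, the PROCESS step lands exactly on $\mathbf v$. We call the latest such $\mathbf v$ the *anchor*.

*The teacher.* At the times $1,101,201,\dots$ before $T$, the teacher presents a control pattern. For this purpose it selects a new set of $4n$ *active* examples among the $\mathbf z_{t,s}$ already presented, with $2n$ of each sign and $n$ as large as possible. Within each sign, half receive the target slope $3$ and half the target slope $5$. All other members of $Z$ receive the target $0$.

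At any other time $t<T$, it presents $\mathbf z_{t,-s}$ if the preceding REPROCESS step drew an active example of sign $s$. Otherwise it presents $\mathbf z_{t,s}$ with $s$ chosen by a fair coin. At time $T$ it presents a control pattern with all targets $0$ and no active example.

Because the active set is balanced, the presented signs are independent and fair. By the law of large numbers, the fraction $\rho_t$ of active examples at time $t$ tends to $0.99$ in probability. For $t<T$, its law depends on neither $T$ nor $\eta$.

*The trajectory.* Every REPROCESS step starts at $\mathbf v+O(\eta)$, where $\mathbf v$ is the anchor. This is clear just after a control pattern, and it propagates until the next one as follows.

- If the step draws an active example $i$ with sign $s_i$ and target $b_i$, it ends at $\mathbf v+s_ib_i\mathbf u+O(\eta)$. The next pattern has sign $-s_i$ and slope $b_i+O(\eta)$ there, so PROCESS returns to $\mathbf v+O(\eta)$.
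- If it draws an inactive example, this step and the next PROCESS step involve hyperplanes through $\mathbf v$. Neither increases the distance to $\mathbf v$.

The implied constants are absolute, since the error is reset every 100 examples.

*Gains and losses.* Each REPROCESS step has expected gain at most $\frac12\cdot\frac{9+25}2+O(\eta)$. After the last control pattern all slopes vanish, so (1) shows that the final dual value is $D_T^*$. Hence $D_T^*-\delta_T$ equals the total REPROCESS gain, and $\sqrt{2\gamma}\le\sqrt{17}+O(\eta)$.

After a step on an active $i$, an active $j$ has hinge loss $[b_j-s_is_jb_i]_++O(\eta)$. For independent uniform active $i$ and $j$, the bracket has mean $8$ given opposite signs and $\frac12$ given equal signs, so its overall mean is $\frac{17}4$. Thus, for $t<T$,

$$
\mathbb E\left[\frac1t\sum_{j\le t}[g_j(\bar{\mathbf w}^t)]_+\right]\ge\frac{17}4\,\mathbb E\rho_t^2-O(\eta).
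$$

We have $\frac{17}4(0.99)^2>4.16$ and $\sqrt{17}<4.13$. We may therefore fix $\eta$ and $T$ so that the mean of the left side over $t\le T$ exceeds $4.16$, while $\sqrt{2\gamma}<4.13$.

*Restoring $C$.* There are finitely many trajectories, so for large $C$ the constraints $\alpha_i\le C$ alter none of them. On each trajectory the last anchor $\mathbf v$ has zero hinge loss, so $P_t^*\le\frac12\|\mathbf v\|^2$ independently of $C$. As $C\to\infty$, both $P_t^*/(Ct)$ and $\gamma/C$ tend to zero. For large $C$ we obtain $\mathcal E>4.15>\mu(\gamma)$. $\square$

The example uses $K=1$ and an adaptive teacher. We do not know whether the bound $\mu(\gamma)$ holds for the outputs of Algorithm 2 when $K\ge2$, or when the examples are fixed in advance.

## 6 Conclusion

Identity (1) supplies weak duality, the decomposition of the gap and the exact gain of a step. With the Lipschitz continuity of the residuals, it proves the tracking theorem of Usunier, Bordes and Bottou for their algorithm as written. It also gives correct forms of their Process/Reprocess bound and recovers their iteration count for both algorithms.
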